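# A SHORT CONVERGENCE PROOF FOR A LAVRENTIEV-TYPE METHOD UNDER A CENTER-LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George (2017) proved that Newton's method for the Lavrentiev equation $F(x)+\alpha(x-x_0)=y^\delta$ converges, with explicit bounds, when $F$ is a monotone operator on a real Hilbert space, $F'$ satisfies a center-Lipschitz-type condition, and the initial error and $\delta/\alpha$ are small. We give a short, self-contained proof of their theorem with the same constants. All estimates of the iterates follow from one bound on the derivative of one auxiliary map. The iterates never leave a ball about the exact solution, so the restricted convergence domain is not needed. The same bound yields the error estimate under a source condition.

*Key words and phrases:* Ill-posed problems, Lavrentiev regularization, Newton's method, center-Lipschitz condition.

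*2010 Mathematics Subject Classification:* 65J15, 65J20, 47H05.

## 1. Introduction

Let $X$ be a real Hilbert space. We consider the equation

$$F(x)=y, \tag{1.1}$$

where $F:D(F)\subseteq X\to X$ is monotone, that is, $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v\in D(F)$. We write $U(x,r)$ for the open ball of radius $r$ about $x$. Throughout, $\hat x$ solves (1.1), and the data satisfy $\|y-y^\delta\|\le\delta$.

Given $\alpha>0$ and an initial guess $x_0$, Lavrentiev's method replaces (1.1) by

$$F(x)+\alpha(x-x_0)=y^\delta. \tag{1.2}$$

Newton's iteration for (1.2), started at $x_0$, is

$$x_{n+1}=x_n-(F'(x_n)+\alpha I)^{-1}\big(F(x_n)-y^\delta+\alpha(x_n-x_0)\big). \tag{1.3}$$

In [8], George and Elmahdy studied (1.3) under a Lipschitz-type condition. In [3], Argyros and George proved convergence under a weaker, centered condition. Their main result, [3, Theorem 2.5], is the subject of this note. We prove it using only the following parts of their assumptions.

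**Assumption 1.** *The ball $B:=U(\hat x,r)$ contains $x_0$ and lies in $D(F)$, and $F$ is Fréchet differentiable on $B$.*

**Assumption 2.** *There is $L>0$ such that, for all $x\in B$ and $v\in X$, some $\Phi(x,v)\in X$ satisfies*

$$[F'(x)-F'(x_0)]v=F'(x_0)\Phi(x,v),\qquad \|\Phi(x,v)\|\le L\|x-x_0\|\,\|v\|.$$

**Remark 1.1.** Assumptions 7 and 8 of [3] require differentiability on the set $U_1=U(x_1,r-\|x_1-x_0\|)\cup B\subseteq D(F)$. For all $x,u\in U_1$ and $v\in X$ they also require

$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad \|\Phi(x,u,v)\|\le L'(\|x-x_0\|+\|u-x_0\|)\|v\|.$$

The smallness conditions of [3], restated in (2.6) below, give $x_0\in B$. Taking $u=x_0$ shows that Assumptions 1 and 2 then hold with $L=L'$.

The proof in [3] controls a majorizing sequence through a family of recurrent functions. It estimates the steps by expanding the difference of two values of the Newton map, which involves two different inverse operators.

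The closest other work concerns Newton's method for general equations under a center-Lipschitz condition: see Gutiérrez and Hernández [9], Argyros [1] and Dubin [6]. That approach starts from a bound on the first step and from hypotheses on a ball about $x_0$, which need not lie in $U_1$. It estimates the inverse derivative at each iterate and leads to a rational majorizing recurrence. The simplified proof of Kantorovich's theorem by Ferreira and Svaiter [7] needs a full Lipschitz condition.

Here we express (1.3) through the frozen-derivative map $T$, in a form containing no variable inverse; see (2.4). Subtracting two instances of this identity gives the step estimate, and passing to the limit in it gives (1.2). Comparing $T(x_0)$ with $T(\hat x)$ shows that $x_1$ is close to both $x_0$ and $\hat x$. This keeps all iterates in the convex set $B$.

Several ingredients are known. The map $T$ is that of Kantorovich's modified Newton method [10], which was applied to (1.2) under center-type conditions in [2, 14]. Inequality (2.12) is a form of the usual center-Lipschitz step estimate (cf. [6, (2-9)]). The telescoping in Lemma 2.1 is the "first integral" device of Ortega and Rheinboldt [11, Section 12.5], also used in [6].

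Section 2 contains the proof of the convergence theorem. Section 3 derives the error bounds.

## 2. Convergence analysis

We use two textbook facts.

- *Lax–Milgram lemma.* A bounded linear operator $S$ on $X$ with $\langle Sv,v\rangle\ge\alpha\|v\|^2$ for all $v$, where $\alpha>0$, has a bounded inverse.
- *Mean value inequality* [5, (8.5.1)]. If $f:[0,1]\to X$ is differentiable and $\|f'\|\le g$ with $g$ continuous, then $\|f(1)-f(0)\|\le\int_0^1g$.

Let $\eta>0$ satisfy $16L\eta\le1$. As in [3], put

$$q=\frac{1-\sqrt{1-16L\eta}}2\in\big(0,\tfrac12\big],\qquad t^{**}=\frac{\eta}{1-q},$$

$$t_0=0,\quad t_1=\eta,\quad t_{n+1}-t_n=\frac L2(5t_n+3t_{n-1})(t_n-t_{n-1})\quad(n\ge1). \tag{2.1}$$

Since $q(1-q)=4L\eta$, we have $4Lt^{**}=q$ and $t^{**}=\eta+4L(t^{**})^2$.

**Lemma 2.1.** *The sequence $\{t_n\}$ increases strictly to a limit $t^*<t^{**}$, and $t^*-t_n\le q^n\eta/(1-q)$.*

**Proof.** Strict increase is immediate from (2.1). Hence $t_{k+1}-t_k\le\frac52L(t_k^2-t_{k-1}^2)$ for $k\ge1$, and summing gives $t_{n+1}\le\eta+\frac52Lt_n^2$. By induction, every $t_n$ is at most $\eta+\frac52L(t^{**})^2<t^{**}$. The factor $\frac L2(5t_n+3t_{n-1})$ is therefore at most $4Lt^{**}=q$, so $t_{k+1}-t_k\le q^k\eta$. Now sum over $k\ge n$. ∎

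For $x\in B$, monotonicity gives $\langle F'(x)v,v\rangle\ge0$, so $F'(x)+\alpha I$ is invertible by the Lax–Milgram lemma. Thus (1.3) defines $x_{n+1}$ whenever $x_n\in B$.

Put $A=F'(x_0)$ and $R=A+\alpha I$. From $\|Rv\|^2\ge\|Av\|^2+\alpha^2\|v\|^2$ we get

$$\|\alpha R^{-1}\|\le1,\qquad \|R^{-1}A\|=\|AR^{-1}\|\le1. \tag{2.2}$$

Define

$$T(x)=x-R^{-1}\big(F(x)-y^\delta+\alpha(x-x_0)\big),\qquad x\in B. \tag{2.3}$$

The fixed points of $T$ are the solutions of (1.2) in $B$. Since $I-T'(x)=R^{-1}(F'(x)+\alpha I)$, the iteration (1.3) can be written as

$$x_{n+1}=T(x_n)+T'(x_n)(x_{n+1}-x_n). \tag{2.4}$$

**Lemma 2.2.** *Under Assumptions 1 and 2, for all $u,v\in B$,*

$$\|T'(u)\|\le L\|u-x_0\|,\qquad \|T(u)-T(v)\|\le\frac L2\big(\|u-x_0\|+\|v-x_0\|\big)\|u-v\|. \tag{2.5}$$

**Proof.** We have $T'(u)h=R^{-1}(A-F'(u))h=-R^{-1}A\,\Phi(u,h)$, so (2.2) gives the first bound. Hence the derivative of $s\mapsto T(su+(1-s)v)$ on $[0,1]$ has norm at most $L\big(s\|u-x_0\|+(1-s)\|v-x_0\|\big)\|u-v\|$. The mean value inequality gives the second bound. ∎

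The smallness conditions are those of [3, (2.19)–(2.21)]:

$$\|x_0-\hat x\|\le\rho,\qquad \frac L2\rho^2+\rho+\frac\delta\alpha\le\eta\le\min\Big\{\frac1{16L},\,r(1-q)\Big\}. \tag{2.6}$$

Together with Lemma 2.1 they give $t^*<t^{**}\le r$ and $3Lt^*<1$.

**Theorem 2.3.** (cf. [3, Theorem 2.5]) *Let $F$ be monotone, and let Assumptions 1 and 2 and (2.6) hold with $\eta>0$. Then the sequence (1.3) is well defined and lies in $U(x_0,t^*)\cap B$. It converges to the unique solution $x_\alpha^\delta$ of (1.2), which belongs to $B$ and to $\overline{U(x_0,t^*)}\subset U(x_0,t^{**})$. For $n\ge0$,*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n, \tag{2.7}$$

$$\|x_n-x_\alpha^\delta\|\le t^*-t_n\le\frac{q^n\eta}{1-q}, \tag{2.8}$$

*and for $n\ge1$,*

$$\|x_{n+1}-x_n\|\le\frac L2\big(3\|x_n-x_0\|+3\|x_{n-1}-x_0\|\big)\|x_n-x_{n-1}\|. \tag{2.9}$$

Estimates (2.7) and (2.8) are (2.22) and (2.23) of [3]. Estimate (2.9) implies (2.24) of [3], which has $5$ in place of the first $3$.

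**Proof.** *The first step.* By (2.3) and $F(\hat x)=y$,

$$\begin{aligned}T(\hat x)-\hat x&=R^{-1}\big(\alpha(x_0-\hat x)+y^\delta-y\big),\\ T(\hat x)-x_0&=R^{-1}\big(A(\hat x-x_0)+y^\delta-y\big).\end{aligned} \tag{2.10}$$

By (2.2), both vectors have norm at most $\rho+\delta/\alpha$. Since $x_1=T(x_0)$, (2.5) gives $\|x_1-T(\hat x)\|\le L\rho^2/2$. By (2.6), $x_1$ is therefore within $\eta$ of both $x_0$ and $\hat x$. In particular, (2.7) holds for $n=0$.

*The induction.* Let $n\ge1$. Suppose that $x_0,\dots,x_n$ are defined and that (2.7) holds for all indices below $n$. For $1\le k\le n$ we then have $\|x_k-x_1\|\le t_k-\eta$, so

$$\max\{\|x_k-x_0\|,\|x_k-\hat x\|\}\le t_k<t^*<r. \tag{2.11}$$

Thus $x_0,\dots,x_n\in B$, and $x_{n+1}$ is defined. Write $d_k=x_{k+1}-x_k$ and $a_k=L\|x_k-x_0\|$. Subtracting two consecutive instances of (2.4) gives

$$d_n=T(x_n)-T(x_{n-1})+T'(x_n)d_n-T'(x_{n-1})d_{n-1}.$$

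By (2.5),

$$\begin{aligned}\|d_n\|&\le\tfrac12(a_n+a_{n-1})\|d_{n-1}\|+a_n\|d_n\|+a_{n-1}\|d_{n-1}\|\\ &\le\tfrac32(a_n+a_{n-1})\max\{\|d_n\|,\|d_{n-1}\|\}.\end{aligned} \tag{2.12}$$

Since $\frac32(a_n+a_{n-1})<3Lt^*\le1$, the case $\|d_n\|>\|d_{n-1}\|$ is impossible. So the maximum is $\|d_{n-1}\|$, which proves (2.9). Consequently

$$\|d_n\|\le\tfrac32L(t_n+t_{n-1})(t_n-t_{n-1})\le t_{n+1}-t_n,$$

and the induction is complete.

*The limit.* By (2.7) and Lemma 2.1, $\{x_n\}$ is a Cauchy sequence whose limit $x_\alpha^\delta$ satisfies (2.8). By (2.11), the limit is within $t^*$ of both $x_0$ and $\hat x$, so it lies in $B$. Since $\|T'(x_n)\|\le Lt^*$, letting $n\to\infty$ in (2.4) gives $x_\alpha^\delta=T(x_\alpha^\delta)$, which is (1.2). Finally, any two solutions $u,v$ of (1.2) coincide, because $\alpha\|u-v\|^2=-\langle F(u)-F(v),u-v\rangle\le0$. ∎

**Remark 2.4.** The proof in [3] ends by applying its step estimate to the pair $x_n,x_\alpha^\delta$. The corresponding bound is available here too. With $e_n=x_n-x_\alpha^\delta$, (2.4) gives

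$$e_{n+1}=T(x_n)-T(x_\alpha^\delta)+T'(x_n)(e_{n+1}-e_n).$$

By (2.5), $\|e_{n+1}\|\le\kappa_n\max\{\|e_n\|,\|e_{n+1}\|\}$, where

$$\kappa_n=\frac L2\big(5\|x_n-x_0\|+\|x_\alpha^\delta-x_0\|\big)<3Lt^*<1.$$

Hence $\|e_{n+1}\|\le\kappa_n\|e_n\|$.

**Remark 2.5.** We kept the sequence (2.1) in order to recover the statement of [3]. The argument also works with $t_0=0$ and $t_{n+1}=\eta+\frac32Lt_n^2$. If $6L\eta\le1$, this sequence increases strictly to $t^*=(1-\sqrt{1-6L\eta})/(3L)$. It satisfies $3Lt^*\le1$ and $t_{n+1}-t_n=\frac32L(t_n^2-t_{n-1}^2)$.

With this sequence, the upper bound on $\eta$ in (2.6) can therefore be replaced by $6L\eta\le1$ and $t^*<r$. All conclusions not involving $q$ or $t^{**}$ follow by the same proof. For comparison, [6] obtains the slightly larger threshold $3-2\sqrt2$ in place of $1/6$, under hypotheses on a ball about $x_0$.

## 3. Error bounds under source conditions

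The source condition enters only through the following inequality.

**Assumption 3.** *The number $\varphi(\alpha)$ satisfies $\|\alpha(A+\alpha I)^{-1}(x_0-\hat x)\|\le\varphi(\alpha)$.*

Assumption 9 of [3] requires $x_0-\hat x=\varphi(A)v$ with $\|v\|\le1$ and $\sup_\lambda\alpha\varphi(\lambda)/(\lambda+\alpha)\le\varphi(\alpha)$. With $\varphi(A)$ defined, as usual, by the spectral theorem for self-adjoint $A$, this implies Assumption 3.

We use the standard splitting into iteration, data and regularization errors (cf. [4, 12, 13]). For the last of these, [3] refers to [12, 13]. Here it follows from (2.5).

**Theorem 3.1.** *Under Assumption 3 and the hypotheses of Theorem 2.3, for all $n\ge0$,*

$$\|x_n-\hat x\|\le\frac{q^n\eta}{1-q}+\frac\delta\alpha+\Big(1+\frac q4\Big)\varphi(\alpha). \tag{3.1}$$

**Proof.** Theorem 2.3 also applies to the exact data $y$. It gives a fixed point $x_\alpha\in B$ of the corresponding map $T$, with $\|x_\alpha-x_0\|\le t^{**}$. By (2.5) and (2.10) for this map, and since $\rho\le\eta$,

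$$\|x_\alpha-\hat x\|\le\|T(x_\alpha)-T(\hat x)\|+\|T(\hat x)-\hat x\|\le\theta\|x_\alpha-\hat x\|+\varphi(\alpha),$$

where $\theta=\frac L2(t^{**}+\eta)=\frac q4-\frac{q^2}8$. As $(1-\theta)(1+\frac q4)=1+\frac{q^2}{16}+\frac{q^3}{32}\ge1$, we get $\|x_\alpha-\hat x\|\le(1+\frac q4)\varphi(\alpha)$.

Subtracting the equations for $x_\alpha^\delta$ and $x_\alpha$ and using monotonicity gives

$$\alpha\|x_\alpha^\delta-x_\alpha\|^2\le\langle y^\delta-y,x_\alpha^\delta-x_\alpha\rangle,$$

so $\|x_\alpha^\delta-x_\alpha\|\le\delta/\alpha$. Adding these two bounds to (2.8) proves (3.1). ∎

**Remark 3.2.** Since $q/4=Lt^{**}\le Lr$, estimate (3.1) implies [3, Theorem 3.3], where we read the constant $L_0'$ as $L'$. For $\delta>0$ and $n_\delta=\min\{n:q^n\le\delta/\alpha\}$, it gives

$$\|x_{n_\delta}-\hat x\|\le\Big(1+\frac\eta{1-q}\Big)\frac\delta\alpha+(1+Lr)\varphi(\alpha),$$

which implies [3, Theorem 3.4].
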